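\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\p}{\dot{\partial}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[A short proof of convergence for HJB PPDEs]{A short proof of the
convergence theorem for viscosity solutions to path-dependent
Hamilton--Jacobi--Bellman PDEs}
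\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Criens on path-dependent
Hamilton--Jacobi--Bellman PDEs with a compact action space, continuous
coefficients that are Lipschitz in the path, and uniformly bounded Lipschitz
terminal functions: compact convergence of the data implies compact convergence
of the bounded, suitably Lipschitz, Crandall--Lions viscosity solutions. Given
Zhou's well-posedness theorem, the proof consists of one stopping time and one
tightness estimate. It needs neither the convexity assumption nor the common
linear growth constant of the original theorem.
\end{abstract}

\maketitle

\section{Introduction}

Optimal control of stochastic differential equations (SDEs) with memory leads
to path-dependent partial differential equations (PPDEs) of
Hamilton--Jacobi--Bellman type. Viscosity solutions to second order PPDEs in the
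sense of Crandall and Lions were studied in \cite{CGRR,CR,zhou}. In particular,
for Lipschitz data, Zhou \cite{zhou} identified the value function of the control
problem as the unique viscosity solution in a class of Lipschitz functions.

This paper concerns the dependence of that solution on the data. Write
\(\Omega:=C([0,T];\bR^d)\) and consider, for \(n\in\mathbb{Z}_+\), the PPDE
\begin{equation}\label{eq: PPDE}
\begin{cases}
\p v^n(t,\omega)+G^n(t,\omega,v^n)=0, & (t,\omega)\in[0,T)\times\Omega,\\
v^n(T,\omega)=\psi^n(\omega), & \omega\in\Omega,
\end{cases}
\end{equation}
where
\[
G^n(t,\omega,\phi):=\sup_{f\in F}\Big\{\langle\nabla\phi(t,\omega),
b^n(f,t,\omega)\rangle+\tfrac12\tr\big[\nabla^2\phi(t,\omega)\,
\sigma^n(\sigma^n)^*(f,t,\omega)\big]\Big\}.
\]
Suppose that \(F\) is compact and metrizable, that \(b^n,\sigma^n,\psi^n\) are
continuous and Lipschitz in the path, and that the \(\psi^n\) are uniformly
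bounded. Criens \cite[Theorem~2.5]{criens} proved that \(v^n\to v^0\) uniformly
on compact sets whenever \((b^n,\sigma^n,\psi^n)\to(b^0,\sigma^0,\psi^0)\)
uniformly on compact sets. He assumed in addition a convexity condition and a
linear growth bound that is uniform in \(n\). We give a short proof of this
theorem which needs neither of these two assumptions, see
Theorem~\ref{thm: main}. The difficulty of the theorem is that the Lipschitz
constants may blow up with \(n\), while bounded subsets of \(\Omega\) need not be
relatively compact.

The proof in \cite{criens} is the only earlier one we know. It writes \(v^n\) as
a supremum over a set of semimartingale laws, following \cite{CN}, shows that
this set is upper and lower hemicontinuous in its parameters, and applies Berge's
maximum theorem. Lower hemicontinuity is obtained from a measurable selection,
the weak-strong convergence of Jacod and M\'emin \cite{JM} and a martingale
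problem. That route also yields a continuity theorem for sublinear expectations,
which we do not reprove. Among related results, \cite{zhou} contains a stability
theorem under uniform convergence, and stability theorems for first order
path-dependent equations can be found in \cite{BGK,G26,GLP}.

Let us explain our argument. We use the control problem from Zhou's theorem and
run the \(n\)-th state process \(X^n\) and the limiting one \(X^0\) with the same
control and the same Brownian motion. We stop at the first time \(\tau\) at which
the two sets of coefficients, both evaluated along \(X^n\), differ by at least
\(\epsilon\). For a suitable constant \(M\), the two processes
\[
\frac{X^n_{\cdot\wedge\tau}-\omega(\cdot\wedge t)}{M}
\qquad\text{and}\qquad
\frac{X^n_{\cdot\wedge\tau}-X^0_{\cdot\wedge\tau}}{\epsilon}
\]
then belong to a single tight family, which depends only on the limiting
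equation. So, with high probability, both lie in a fixed compact set. For the
first process this forces \(\tau=T\) when \(n\) is large. For the second it then
says that \(X^n-X^0\) is of order \(\epsilon\). No limit law has to be extracted
or identified, and no uniform integrability is needed.

The tools are classical. Comparing controlled SDEs under a common control by
Gronwall's lemma is standard, see \cite[Chapters~2 and~3]{krylov}. It is used in
\cite[Appendix~B]{CGRR} for path-dependent approximations with a common Lipschitz
constant, and the same coupling is the first step of the proof of lower
hemicontinuity in \cite{criens,CN}. Localizing a limit theorem by stopping is
also well known, see \cite[Section~11.1]{SV}. Our contribution is the choice of
\(\tau\), together with the observation that one tightness estimate, used at two
scales, then completes the proof.

Section~\ref{sec: result} states the theorem and Section~\ref{sec: proof} proves
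it. Appendix~\ref{app: test} recalls the test functions and reconciles the
slightly different conventions of \cite{criens} and \cite{zhou}.

\section{The convergence theorem for path-dependent PDEs}\label{sec: result}

Fix \(d,r\in\mathbb{N}\) and \(T>0\). We write \(|\cdot|\) for the Euclidean norm
of vectors and matrices, set \(\|\omega\|_t:=\sup_{s\le t}|\omega(s)|\), and
equip \(\Omega\) with the norm \(\|\cdot\|_T\). For \(n\in\mathbb{Z}_+\), the
data of \eqref{eq: PPDE} are a function \(\psi^n\colon\Omega\to\bR\) and
coefficients \(b^n,\sigma^n\) with values in \(\bR^d\) and \(\bR^{d\times r}\).
We collect the coefficients in one matrix,
\[
c^n:=(b^n,\sigma^n)\colon F\times[0,T]\times\Omega\to\bR^{d\times(1+r)}.
\]
Following \cite{criens}, we call \(w\colon[0,T]\times\Omega\to\bR\)
\emph{\(\dd\)-Lipschitz} if \(|w(t,\omega)-w(s,\alpha)|\) is bounded by a
constant multiple of
\[
\dd((t,\omega),(s,\alpha)):=(1+\|\omega\|_t+\|\alpha\|_s)|t-s|^{1/2}
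+\|\omega(\cdot\wedge t)-\alpha(\cdot\wedge s)\|_T .
\]
The derivatives \(\p,\nabla,\nabla^2\) and the class \(\bC^{1,2}_{pol}([t,T])\)
are recalled in Appendix~\ref{app: test}.

\begin{definition}[Viscosity Solution]\label{def: visc}
A \(\dd\)-Lipschitz function \(w\) is a \emph{viscosity solution} to
\eqref{eq: PPDE} if \(w(T,\cdot)=\psi^n\) and the following hold for all
\((t,\omega)\in[0,T)\times\Omega\) and \(\phi\in\bC^{1,2}_{pol}([t,T])\) with
\(\phi(t,\omega)=w(t,\omega)\):
\begin{enumerate}
\item[\textup{(a)}] if \(\phi\ge w\) on \([t,T]\times\Omega\), then
\(\p\phi(t,\omega)+G^n(t,\omega,\phi)\ge0\);
\item[\textup{(b)}] if \(\phi\le w\) on \([t,T]\times\Omega\), then
\(\p\phi(t,\omega)+G^n(t,\omega,\phi)\le0\).
\end{enumerate}
\end{definition}

Our first condition concerns each equation separately.

\begin{condition}\label{cond: each}
The space \(F\) is nonempty, compact and metrizable. For every
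\(n\in\mathbb{Z}_+\), the map \(c^n\) is continuous, \(\psi^n\) is bounded, and
there is an \(L_n>0\) such that, for all \(f\in F\), \(t\in[0,T]\) and
\(\omega,\alpha\in\Omega\),
\begin{align*}
|c^n(f,t,\omega)|&\le L_n(1+\|\omega\|_t),\\
|c^n(f,t,\omega)-c^n(f,t,\alpha)|&\le L_n\|\omega-\alpha\|_t,\\
|\psi^n(\omega)-\psi^n(\alpha)|&\le L_n\|\omega-\alpha\|_T.
\end{align*}
\end{condition}

The second inequality implies that
\(c^n(f,t,\omega)=c^n(f,t,\omega(\cdot\wedge t))\). As in \cite{criens}, the
solutions \(v^n\) are supplied by \cite[Theorem~6.2]{zhou}.

\begin{theorem}[Zhou]\label{thm: zhou}
Under Condition~\ref{cond: each}, for every \(n\in\mathbb{Z}_+\), the PPDE
\eqref{eq: PPDE} has exactly one bounded \(\dd\)-Lipschitz viscosity solution
\(v^n\). It is the value function \eqref{eq: value} of the associated control
problem.
\end{theorem}

This is a statement about one fixed equation and says nothing about the
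dependence on \(n\). The second condition links the equations.

\begin{condition}\label{cond: conv}
\quad
\begin{enumerate}
\item[\textup{(i)}] For every compact set \(A\subset\Omega\),
\[
e_n(A):=\sup_{F\times[0,T]\times A}|c^n-c^0|+\sup_A|\psi^n-\psi^0|\to0
\quad\text{as }n\to\infty.
\]
\item[\textup{(ii)}] \(B:=\sup_{n\in\mathbb{Z}_+}\sup_\Omega|\psi^n|<\infty\).
\end{enumerate}
\end{condition}

\begin{theorem}\label{thm: main}
Suppose that Conditions~\ref{cond: each} and~\ref{cond: conv} hold, and let
\(v^n\) be the unique bounded \(\dd\)-Lipschitz viscosity solution to
\eqref{eq: PPDE}. Then
\[
\lim_{n\to\infty}\ \sup_{(t,\omega)\in\Gamma}|v^n(t,\omega)-v^0(t,\omega)|=0
\]
for every compact set \(\Gamma\subset[0,T]\times\Omega\).
\end{theorem}

\begin{remark}
Theorem~\ref{thm: main} contains \cite[Theorem~2.5]{criens}. The hypotheses there
are ours together with two more: the sets
\(\{(b^n,\sigma^n(\sigma^n)^*)(f,t,\omega)\colon f\in F\}\) are convex, and the
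linear growth constant does not depend on \(n\). The solutions there are the same
functions \(v^n\), see Lemma~\ref{lem: test}.
\end{remark}

We close the section with two examples on the role of uniform bounds.

\begin{example}
Let \(d=r=1\).

(a) Let \(b^0,\sigma^0,\psi^0\) be as in Condition~\ref{cond: each}. For
\(n\ge1\), put \(b^n:=b^0+g^n\), \(\sigma^n:=\sigma^0+g^n\) and
\(\psi^n:=\psi^0\), where
\[
g^n(t,\omega):=n\big(|\omega(t)-\omega((t-1/n)^+)|-1\big)^+ .
\]
A compact set \(A\subset\Omega\) is equicontinuous, so \(g^n\) vanishes on
\([0,T]\times A\) for large \(n\), and Theorem~\ref{thm: main} applies. There is
no common growth constant, since \(g^n\) takes the value \(n\) on the unit ball
of \(\Omega\).

(b) Condition~\ref{cond: conv}~(ii) cannot be omitted. Take \(b^n=0\) and
\(\sigma^n=1\) for all \(n\), and \(\psi^0=0\). With a Brownian motion \(W\), put
\[
\psi^n(\omega):=\frac{1\wedge(\omega(T)-n)^+}{P(W_T\ge n+1)},\qquad n\ge1.
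\]
All other hypotheses hold, but \eqref{eq: value} gives \(v^0=0\) and
\(v^n(0,0)\ge1\) for \(n\ge1\).
\end{example}

\section{Value Functions and the Proof of Theorem \ref{thm: main}}
\label{sec: proof}

Section~\ref{sec: setting} describes the control problem and states the only
estimate we need. The theorem is deduced in Section~\ref{sec: pf main}, and the
estimate is proved in Section~\ref{sec: pf tight}.

\subsection{Value functions and a tight family of processes}\label{sec: setting}

Let \(W\) be the canonical \(r\)-dimensional Brownian motion on the Wiener space,
with augmented filtration \((\cF_t)_{t\le T}\). Set \(Z_s:=(s,W_s)\), read as a
column vector, so that \(c^n\,dZ=b^n\,ds+\sigma^n\,dW\). Let \(\cU\) be the set
of progressively measurable \(F\)-valued processes. Under
Condition~\ref{cond: each}, for \((t,\omega)\in[0,T]\times\Omega\) and
\(u\in\cU\), the Lipschitz SDE
\[
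X=\omega\ \text{ on }[0,t],\qquad dX_s=c^n(u_s,s,X)\,dZ_s\ \text{ on }[t,T],
\]
has a unique continuous adapted solution \(X^{n,t,\omega,u}\). The value function
in Theorem~\ref{thm: zhou} is\footnote{In \cite{zhou}, with zero running cost,
the value is written as
\(\operatorname{ess\,sup}_u E[\psi^n(X^{n,t,\omega,u})\,|\,\cF_t]\), and it is
deterministic. Controls can be pasted after time \(t\) along sets in \(\cF_t\),
so these conditional expectations are directed upwards. Taking expectations
therefore gives \eqref{eq: value}. The same applies to \eqref{eq: DPP} below.}
\begin{equation}\label{eq: value}
v^n(t,\omega)=\sup_{u\in\cU}E\big[\psi^n(X^{n,t,\omega,u})\big].
\end{equation}

For \(L>0\), let \(\cY_L\) be the set of all continuous \(\bR^d\)-valued
processes of the form \(Y=\int_0^\cdot H_s\,dZ_s\), where \(H\) is progressively
measurable and almost surely
\[
|H_s|\le1+L\|Y\|_s,\qquad s\in[0,T].
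\]

\begin{lemma}\label{lem: tight}
For all \(L,\eta>0\) there is a compact set \(K\subset\Omega\) such that
\(P(Y\notin K)\le\eta\) for every \(Y\in\cY_L\).
\end{lemma}

\subsection{Proof of Theorem \ref{thm: main}}\label{sec: pf main}

Fix a nonempty compact set \(\Gamma\) and \(\eta\in(0,1)\). Put \(L:=L_0\), take
\(K\) from Lemma~\ref{lem: tight}, and define
\begin{gather*}
R:=\max_{y\in K}\|y\|_T,\qquad
M:=1+L\Big(1+\max_{(t,\omega)\in\Gamma}\|\omega\|_t\Big),\\
A:=\{\omega(\cdot\wedge t)+My\colon(t,\omega)\in\Gamma,\ y\in K\}.
\end{gather*}
The set \(A\) is compact, being a continuous image of \(\Gamma\times K\). Let
\(\epsilon\in(0,1]\), and let \(n\) be so large that \(e_n(A)<\epsilon\). We
claim that
\begin{equation}\label{eq: claim}
\sup_\Gamma|v^n-v^0|\le(1+LR)\,\epsilon+4B\eta.
\end{equation}
The theorem follows by letting \(n\to\infty\), then \(\epsilon\to0\), and then
\(\eta\to0\).

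To prove the claim, fix \((t,\omega)\in\Gamma\) and \(u\in\cU\), and write
\(X^n:=X^{n,t,\omega,u}\) and \(X^0:=X^{0,t,\omega,u}\). The function
\[
\Delta(s,\alpha):=\max_{f\in F}|c^n(f,s,\alpha)-c^0(f,s,\alpha)|
\]
is continuous because \(F\) is compact, and
\(\Delta(s,\alpha)=\Delta(s,\alpha(\cdot\wedge s))\). Hence
\[
\tau:=\inf\{s\in[t,T]\colon\Delta(s,X^n)\ge\epsilon\}\wedge T
\]
is a stopping time, and \(\Delta(\tau,X^n)\ge\epsilon\) on \(\{\tau<T\}\). Set
\[
Y:=\frac{X^n_{\cdot\wedge\tau}-\omega(\cdot\wedge t)}{M},\qquad
Y':=\frac{X^n_{\cdot\wedge\tau}-X^0_{\cdot\wedge\tau}}{\epsilon}.
\]
Both processes are integrals with respect to \(Z\) whose integrands vanish
outside \([t,\tau)\). For \(s\in[t,\tau)\) we have \(\Delta(s,X^n)<\epsilon\le1\),
so the growth and Lipschitz bounds for \(c^0\) give
\begin{align*}
|c^n(u_s,s,X^n)|&\le1+L(1+\|X^n\|_s)\le M\,(1+L\|Y\|_s),\\
|c^n(u_s,s,X^n)-c^0(u_s,s,X^0)|&\le\epsilon+L\|X^n-X^0\|_s
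=\epsilon\,(1+L\|Y'\|_s).
\end{align*}
Thus \(Y,Y'\in\cY_L\), and the event \(S:=\{Y\in K,\ Y'\in K\}\) has probability
at least \(1-2\eta\).

On \(S\), the path \(X^n_{\cdot\wedge\tau}=\omega(\cdot\wedge t)+MY\) lies in
\(A\). Therefore
\[
\Delta(\tau,X^n)=\Delta(\tau,X^n_{\cdot\wedge\tau})\le e_n(A)<\epsilon,
\]
which forces \(\tau=T\). So on \(S\) we have \(X^n\in A\) and
\(\|X^n-X^0\|_T=\epsilon\|Y'\|_T\le R\epsilon\), and hence
\[
|\psi^n(X^n)-\psi^0(X^0)|
\le|\psi^n(X^n)-\psi^0(X^n)|+L\|X^n-X^0\|_T\le(1+LR)\,\epsilon.
\]
Off \(S\), the left side is at most \(2B\). Consequently,
\[
\big|E[\psi^n(X^n)]-E[\psi^0(X^0)]\big|\le(1+LR)\,\epsilon+4B\eta.
\]
This bound does not depend on \(u\in\cU\) or \((t,\omega)\in\Gamma\), so
\eqref{eq: value} yields \eqref{eq: claim}. \qed

\subsection{Proof of Lemma \ref{lem: tight}}\label{sec: pf tight}

This is the usual fourth moment estimate. Below, \(C\) denotes constants that
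depend only on \(L,T,d,r\). For \(Y\in\cY_L\) and \(0\le s\le s'\le T\), the
inequalities of H\"older and Burkholder--Davis--Gundy give
\begin{equation}\label{eq: BDG}
\begin{split}
E\Big[\sup_{q\in[s,s']}|Y_q-Y_s|^4\Big]
&\le C(s'-s)\int_s^{s'}E\big[|H_q|^4\big]\,dq\\
&\le C(s'-s)\int_s^{s'}\big(1+E\big[\|Y\|_q^4\big]\big)\,dq.
\end{split}
\end{equation}
If \(Y\) is bounded, the case \(s=0\) and Gronwall's lemma yield
\(E[\|Y\|_T^4]\le C\). Since \(\cY_L\) is stable under stopping, this bound
extends to every \(Y\in\cY_L\): stop when \(|Y|\) reaches \(N\) and let
\(N\to\infty\). Inserting it into \eqref{eq: BDG}, we obtain
\begin{equation}\label{eq: increments}
E\Big[\sup_{q\in[s,s']}|Y_q-Y_s|^4\Big]\le C(s'-s)^2,\qquad Y\in\cY_L.
\end{equation}
By Kolmogorov's criterion \cite[Theorem~XIII.1.8]{RY}, a family of continuous
processes that start at zero and satisfy \eqref{eq: increments} with a common
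constant has tight laws on \(\Omega\). This is the assertion. \qed

\appendix

\section{Conventions for test functions}\label{app: test}

Let \(D\) be the space of c\`adl\`ag paths \([0,T]\to\bR^d\), and let
\(t_0\in[0,T)\). Equip \([t_0,T]\times D\) with the pseudometric
\(|t-s|+\|\omega(\cdot\wedge t)-\alpha(\cdot\wedge s)\|_T\). The horizontal and
vertical derivatives of a function \(\phi\) on this space are
\begin{align*}
\p\phi(t,\omega)&:=\lim_{h\searrow0}
\frac{\phi(t+h,\omega(\cdot\wedge t))-\phi(t,\omega(\cdot\wedge t))}{h},
\qquad t<T,\\
\partial_i\phi(t,\omega)&:=\lim_{h\to0}
\frac{\phi(t,\omega+h\mathbf{e}_i\1_{[t,T]})-\phi(t,\omega)}{h},
\end{align*}
where \(\mathbf{e}_1,\dots,\mathbf{e}_d\) is the standard basis of \(\bR^d\). We
set \(\p\phi(T,\omega):=\lim_{t\nearrow T}\p\phi(t,\omega)\),
\(\nabla\phi:=(\partial_i\phi)_i\) and
\(\nabla^2\phi:=(\partial_i\partial_j\phi)_{i,j}\). The class
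\(\bC^{1,2}([t_0,T])\) consists of those \(\phi\) for which
\(\phi,\p\phi,\nabla\phi,\nabla^2\phi\) exist and are continuous. In the subclass
\(\bC^{1,2}_{pol}([t_0,T])\), these four functions are bounded by a polynomial in
\(\|\omega\|_t\).

Definition~\ref{def: visc} follows \cite{zhou}. In \cite{criens}, the test
functions come from \(\bC^{1,2}([0,T])\), and a growth condition is imposed only
along continuous paths. The next lemma shows that \eqref{eq: value} is a
viscosity solution for that convention too. Being bounded and \(\dd\)-Lipschitz,
it is therefore the unique solution to which \cite[Theorem~2.5]{criens} refers.
The lemma is not used in Section~\ref{sec: proof}, and its proof is the standard
one.

\begin{lemma}\label{lem: test}
Under Condition~\ref{cond: each}, the function \(w=v^n\) from \eqref{eq: value}
satisfies \textup{(a)} and \textup{(b)} of Definition~\ref{def: visc} for all
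\((t,\omega)\in[0,T)\times\Omega\) and all \(\phi\in\bC^{1,2}([0,T])\) with
\(\phi(t,\omega)=w(t,\omega)\).
\end{lemma}

\begin{proof}
Write \(X^u:=X^{n,t,\omega,u}\) and
\[
\ell(f,\cdot):=\p\phi+\langle\nabla\phi,b^n(f,\cdot)\rangle
+\tfrac12\tr\big[\nabla^2\phi\,\sigma^n(\sigma^n)^*(f,\cdot)\big].
\]
We have to determine the sign of \(m:=\max_{f\in F}\ell(f,t,\omega)\). We use two
known facts. The first is the dynamic programming principle
(\cite[Theorem~3.4]{TZ}, see also \cite[Section~2]{zhou}),
\begin{equation}\label{eq: DPP}
w(t,\omega)=\sup_{u\in\cU}E[w(t+h,X^u)],\qquad 0<h\le T-t.
\end{equation}
The second is the functional It\^o formula
\[
d\phi(s,X^u)=\ell(u_s,s,X^u)\,ds
+\langle\nabla\phi(s,X^u),\sigma^n(u_s,s,X^u)\,dW_s\rangle\quad\text{on }[t,T].
\]
This is \cite[Theorem~2.2]{CR}, which needs no growth condition, applied to the
semimartingale \(X^u_{t+\cdot}\) and the functional
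\((s,\alpha)\mapsto\phi(t+s,\omega\1_{[0,t)}+\alpha(\cdot-t)\1_{[t,T]})\).

Let \(\kappa>0\). By continuity and the compactness of \(F\), there is a
\(\delta\in(0,T-t)\) such that, on the set of \((s,\alpha)\) with
\(s\in[t,t+\delta]\) and \(\|\alpha-\omega(\cdot\wedge t)\|_s\le\delta\), the
gradient \(\nabla\phi\) is bounded and
\(\max_f|\ell(f,s,\alpha)-\ell(f,t,\omega)|\le\kappa\). For \(h\in(0,\delta)\),
let
\[
\theta^u:=\inf\{s\ge t\colon|X^u_s-\omega(t)|\ge\delta\}\wedge(t+h).
\]
The process \((X^u-\omega(\cdot\wedge t))/(L_n(1+\|\omega\|_t))\) belongs to
\(\cY_{L_n}\). So \eqref{eq: increments} gives \(P(\theta^u<t+h)=O(h^2)\),
uniformly in \(u\). As \(w\) is bounded, \eqref{eq: DPP} becomes
\[
\sup_{u\in\cU}E[w(\theta^u,X^u)]-w(t,\omega)=O(h^2).
\]
By the It\^o formula, \(E[\phi(\theta^u,X^u)]-\phi(t,\omega)\) differs from
\(E[\int_t^{t+h}\ell(u_s,t,\omega)\,ds]\) by at most \(\kappa h+O(h^3)\). The
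supremum of the last expectation over \(u\) is \(mh\), attained at a constant
control. Hence
\[
\Big|\sup_{u\in\cU}E[\phi(\theta^u,X^u)]-\phi(t,\omega)-mh\Big|
\le\kappa h+O(h^3).
\]
Compare the last two displays, divide by \(h\) and let \(h\to0\). This gives
\(m\ge-\kappa\) if \(\phi\ge w\) on \([t,T]\times\Omega\), and \(m\le\kappa\) if
\(\phi\le w\) there. Finally, let \(\kappa\to0\).
\end{proof}

\end{document}
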